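\documentclass{llncs}
\usepackage{times,amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Price of Stability with Correlated Types and Cheap Talk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
We ask whether unverifiable messages, sent before play, can take the place of
independent types in price of stability bounds for Bayesian network design games.
With $n$ correlated players and no communication, every strategy profile can cost
nearly $n$ times the full-information optimum, already in undirected multicast
games. We add one round of public cheap talk, followed by a public random signal,
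and consider equilibria in which actions are exact best responses and messages are
optimal up to a factor $1+\eps$, for $0<\eps\le1$. If the underlying optimization
problem has a constant-factor strict cost sharing scheme, then for every prior, talk
over a suitably lossy channel has such an equilibrium within $O(\log(n)/\eps)$ of
the optimum. This covers multicast, undirected network design and vertex cover
games. Without any cost sharing assumption, a lossless channel gives
$O(\sqrt n/\eps)$. For constant $\eps$, the first bound is tight for vertex cover
games. The second is tight for directed networks, even with i.i.d.\ types and an
arbitrary mediator who cannot verify reports.
\end{abstract}

\section{Introduction}

In a network design game, each of $n$ users buys edges that meet her connectivity
requirement, and the cost of an edge is split evenly among its users. The worst
equilibrium can cost $n$ times the optimum, but the best one is within $O(\log n)$
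of it \cite{ADKTWR}. The latter ratio, the \emph{price of stability}, measures what
a designer can achieve by proposing an outcome that she cannot enforce.

Syrgkanis \cite{Syr} extended this guarantee to games in which the requirement of a
user is her private type. His benchmark is the expected cost of a planner who sees
all types. He showed that the best Bayes-Nash equilibrium is within $O(\log n)$ of
the benchmark if types are i.i.d.\ and the underlying optimization problem has a
constant-factor \emph{strict cost sharing scheme}. Independent types suffice if the
scheme is also cross-monotone. The key quantity is the \emph{information gap}: the
loss suffered by players who cooperate fully, but know only their own types.

Some independence is needed here. Suppose that the users of a multicast service
gather around one random location. Each knows that the others are nearby, but they
may be unable to agree on a meeting point, and the information gap can be
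$\Omega(n)$ \cite{BCK}. The obvious remedy is to let them say where they are. This
option is set aside in \cite{Syr}, chiefly because users could misreport. Indeed, a
user has every reason to send whichever message draws the others onto her own edges.

We study how much of the value of communication survives this incentive.
\emph{Can talk that is neither verifiable nor binding replace independence? If so,
do strict cost shares still matter once the players can talk?}

\paragraph{Our Contributions.}
We answer both questions positively for approximate equilibria. Before play, each
player may send one message to a public board, and it is delivered with probability
$p$. The players see the board and a public random signal, and then act. In an
\emph{$\eps$-equilibrium}, actions are exact best responses, and no type of any
player can lower her expected cost by more than a factor $1+\eps$ by changing both
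her message and her actions. Throughout, $0<\eps\le1$.

Our main result (Theorem~\ref{thm:strict}) is that if the game has a constant-factor
strict cost sharing scheme, then for $p=\eps/(2+\eps)$ and \emph{every} prior there
is an $\eps$-equilibrium within $O(\log(n)/\eps)$ of the benchmark. Neither
independence nor cross-monotonicity is required, and in this equilibrium nobody
lies. For multicast, undirected network design and vertex cover games, and constant
$\eps$, one round of talk thus improves the worst-case ratio from $\Theta(n)$ to
$O(\log n)$. For vertex cover games the logarithm is necessary.

We then drop the cost shares. With $p=1$, every Bayesian network design game has an
$\eps$-equilibrium within $O(\sqrt n/\eps)$ of the benchmark, again for every prior
(Theorem~\ref{thm:general}). For constant $\eps$ this is optimal in a strong sense
(Theorem~\ref{thm:lower}): on some directed networks with i.i.d.\ types, every
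approximate equilibrium loses a factor $\Omega(\sqrt n)$, whatever protocol or
mediator handles the unverifiable messages. If types were public, the ratio would be
$O(\log n)$. So misreporting can cause a polynomial loss, and strict cost shares
rule this out.

Both upper bounds come from one method. The potential method does not apply to
messages, since a message changes what the other players do. We use it only for
actions, and choose the messages by a fixed point argument, in which each type is
truthful as often as she can afford to be. A type that is rarely truthful must then
pay a lot when she is. This lets us charge her cost to the truthful players, whose
cost the potential does control.

Our results are existential, and the upper bounds give nothing for $\eps=0$. We also
do not claim that the logarithm is tight on undirected networks.

\paragraph{Related Work.}
The closest work is \cite{Syr}, from which we take the games, the benchmark and the
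idea of using strict cost shares. Alon et al.\ \cite{AEFT} allow correlated priors,
and their upper bound on the information gap in undirected graphs grows with the
size of the graph. Bhalgat et al.\ \cite{BCK} prove a lower bound for universal
Steiner trees that is linear in the number of terminals. Bayesian network design has
also been studied algorithmically \cite{EKLS} and with redesigned sharing rules
\cite{CLS}. Players do not exchange messages in these papers. Under complete
information, Mamageishvili \cite{Mam} recently improved the price of stability to
$O(\log\log n)$ for undirected multicast games and $O((\log\log n)^2)$ for general
undirected games. We leave open whether talk attains these bounds under correlated
priors.

Cheap talk and communication equilibria go back to \cite{CS,For}, and it is known
that a noisy channel can improve incentives \cite{Mye,BBK}. Fujii \cite{Fuj} studies
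the efficiency of mediators in Bayesian games with submodular welfare, and shows
that misreporting can cost a constant factor there. Limiting the influence of one
report is also the principle behind mechanisms based on differential privacy
\cite{MT}, including mediators for large games \cite{KPRU,RR}. Those mediators need
each player to have a small effect on the others, and their incentive guarantees are
additive. Here one player can halve the cost of another, and our guarantee is
multiplicative for every type.

The sampling calculation in Theorem~\ref{thm:strict} is the sample-and-augment
analysis of Gupta et al.\ \cite{GKPR}. In \cite{GGLS,Syr} the sample is drawn from
the prior, whereas ours must be supplied by the players. Theorem~\ref{thm:general}
is inspired by the $O(\sqrt{n\log n})$ bound of Jia et al.\ \cite{JLNRS} for
universal set cover, which is tight for their algorithm \cite{ELPRU}. Our argument
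instead uses weights in the manner of Lozanovskii's factorization theorem
\cite{Loz}.

\section{Cheap Talk and Quality of the Best Equilibrium}\label{sec:model}

A \emph{Bayesian network design game} has $n$ players, a finite set $E$ of elements
with costs $c_e\ge0$, and a finite set $T$ of types. Type $x$ has a nonempty family
$\F(x)\subseteq2^E$ of actions. The profile $t\in T^n$ is drawn from a commonly known
prior $\pi$, which need not be a product. Let $T_i$ be the support of $t_i$. Each
player sees her own type and picks $a_i\in\F(t_i)$. If $n_e(a)$ players use $e$,
then player $i$ pays $C_i(a)=\sum_{e\in a_i}c_e/n_e(a)$. We write $K$ for the
expected sum of these costs.

A set $F\subseteq E$ has cost $c(F)=\sum_{e\in F}c_e$, and it \emph{serves} $x$ if
it contains an action in $\F(x)$. For $X\subseteq T$, let $\opt(X)$ be the least
cost of a set serving all types in $X$. This is monotone in $X$. The benchmark is
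$\OPT=\E[\opt(t)]$, where $\opt(t)=\opt(\{t_1,\dots,t_n\})$.

Let $H(k)=\sum_{j=1}^k1/j$. Rosenthal's potential \cite{Ros} is
$\Phi(a)=\sum_ec_eH(n_e(a))$. We also apply it to the actions $a_R$ of a subset $R$
of the players, so that $C_i(a)=\Phi(a)-\Phi(a_{-i})$.

\begin{definition}[Board Game]
For $0<p\le1$, the $p$-board game proceeds as follows.
\begin{enumerate}
\item Each player $i$ learns $t_i$ and sends any message in $T\cup\{\bot\}$, where
$\bot$ is silence.
\item Independently for each $i$, the entry $b_i$ is her message with probability
$p$, and $\bot$ otherwise.
\item The board $b=(b_1,\dots,b_n)$ is announced, together with a random signal that
is independent of all the above.
\item Each player picks $a_i\in\F(t_i)$ and pays $C_i(a)$.
\end{enumerate}
\end{definition}

\begin{definition}[$\eps$-Equilibrium]\label{def:eq}
A distribution of the signal and a strategy profile form an $\eps$-equilibrium if:
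\begin{enumerate}
\item[(i)] at every information set of positive probability in step 4, the player's
action minimizes her conditional expected cost;
\item[(ii)] for each $i$ and $x\in T_i$, the expected cost of $i$ given $t_i=x$ is at
most $1+\eps$ times what it would be under any other strategy for steps 1 and 4.
\end{enumerate}
\end{definition}

\paragraph{Posting Rules and Plans.}
We describe messages by a \emph{posting rule} $\kappa$, where $\kappa_i(y|x)$ is the
probability that $b_i=y$ given $t_i=x$. The rules that the players can implement are
those with $\kappa_i(\bot|x)\ge1-p$ for all $i,x$, and we consider only these. The
pair $(t,b)$ has distribution $\pi(t)\prod_i\kappa_i(b_i|t_i)$.

A \emph{plan} $s$ specifies an action $s_i(x,b)\in\F(x)$ for every player $i$, type
$x\in T_i$ and board $b\in(T\cup\{\bot\})^n$. The public signal will be a plan, drawn
from a distribution $\mu$, which the players are asked to follow. Let
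$\Psi(\kappa,s)=\E[\Phi(s(t,b))]$. We call the pair $(\kappa,\mu)$
\emph{potential-optimal} if every plan in the support of $\mu$ minimizes
$\Psi(\kappa,\cdot)$.

Let $V_i(x,y)$ be the expected cost of player $i$ with type $x$ if her entry is set
to $y$ and she then best responds to the board and the plan. With $b=(y,b_{-i})$,
\[
V_i(x,y)=\sum_s\mu(s)\sum_{b_{-i}}\ \min_{a_i\in\F(x)}\ \sum_{t_{-i}}
\pi(t_{-i}|x)\prod_{j\ne i}\kappa_j(b_j|t_j)\;C_i\big(a_i,s_{-i}(t_{-i},b)\big).
\]
This is continuous in $(\kappa,\mu)$ and lies between $\opt(\{x\})/n$ and
$\opt(\{x\})$. With the convention $0/0=1$, the ratios $V_i(x,y)/V_i(x,x)$ are
therefore continuous too. The next lemma is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:values}
A potential-optimal pair satisfies condition (i) of Definition~\ref{def:eq}. If
$\kappa_i(y|x)>0$, then $\E[C_i\mid t_i=x,\,b_i=y]=V_i(x,y)$, so type $x$ of player
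$i$ has expected cost
\[U_i(x)=\textstyle\sum_y\kappa_i(y|x)V_i(x,y).\]
Any deviation costs her at least $(1-p)V_i(x,\bot)+p\min_yV_i(x,y)$.
\end{lemma}

\paragraph{The Potential Method after Talk.}
We use two more facts. The first lets the posting rule depend on the costs that it
induces.

\begin{lemma}\label{lem:fixed}
Let $\Gamma$ assign to each pair $(\kappa,\mu)$ a nonempty convex set of posting
rules, and suppose that $\Gamma$ has a closed graph. Then some potential-optimal
pair satisfies $\kappa\in\Gamma(\kappa,\mu)$.
\end{lemma}
\begin{proof}
Let $M(\kappa)$ be the set of distributions on the minimizers of
$\Psi(\kappa,\cdot)$. It is nonempty and convex. There are finitely many plans and
$\Psi$ is continuous in $\kappa$, so $M$ has a closed graph. Apply Kakutani's theorem
to $(\kappa,\mu)\mapsto\Gamma(\kappa,\mu)\times M(\kappa)$, whose domain is a
polytope.
\qed\end{proof}

The second bounds the cost of any group whose members can recognize themselves from
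their own types and the board. They need not know who else belongs to it. This is a
conditional form of an argument used for coalitions in \cite{EFM}.

\begin{lemma}\label{lem:group}
Let $s$ minimize $\Psi(\kappa,\cdot)$ and let $b$ be a board of positive probability.
For each $i$, fix a set $W_i\subseteq T_i$ and actions $a'_i(x)\in\F(x)$ for
$x\in W_i$. Let $R=\{i:t_i\in W_i\}$ and $a'_R=(a'_i(t_i))_{i\in R}$. Then
\[
\E\Big[\sum_{i\in R}C_i(s(t,b))\Bigm| b\Big]\le\E[\Phi(a'_R)\mid b].
\]
\end{lemma}
\begin{proof}
Write $a=s(t,b)$. Replacing $s_i(x,b)$ by $a'_i(x)$ for all $i$ and $x\in W_i$ gives
another plan, which agrees with $s$ on other boards. By minimality of $s$ and
subadditivity of $H$,
\[
\E[\Phi(a)\mid b]\le\E[\Phi(a'_R,a_{-R})\mid b]\le\E[\Phi(a'_R)+\Phi(a_{-R})\mid b].
\]
If an element has $k\ge1$ users in $a$, of whom $j$ are in $R$, then
$H(k)-H(k-j)\ge j/k$. Hence $\Phi(a)-\Phi(a_{-R})\ge\sum_{i\in R}C_i(a)$, and the
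claim follows.
\qed\end{proof}

\section{Network Design Games with Correlated Types}

We apply the method to the following games from \cite{Syr}, now with arbitrary
priors.

\begin{example}[Network design and multicast]
The elements are the edges of a graph. A type is a pair of terminals, and its actions
are the paths between them. The graph is undirected unless we say otherwise. In a
\emph{multicast} game, one terminal of every type is a common root $r$.
\end{example}

\begin{example}[Covering]
In a \emph{$d$-hypergraph cover} game the elements are nodes, a type is a set of $d$
nodes, and an action is one of these nodes. \emph{Vertex cover} is the case $d=2$.
\end{example}

In a Bayes-Nash equilibrium, type $x$ pays at most $\opt(\{x\})$ in expectation, so
$K\le n\cdot\OPT$. Without talk, this cannot be improved by relaxing incentives. The
order of the following bound is due to \cite{BCK}. We give a short variant of their
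construction.

\begin{proposition}\label{prop:silent}
For every $n$ and $\eta>0$ there is a multicast game with correlated types in which
every strategy profile without communication has $K\ge(n-\eta)\OPT$.
\end{proposition}
\begin{proof}
Let $L\ge n$ be an integer. Take the hypercube of dimension $L^2$ with unit edge
costs, and join each vertex to $r$ by an edge of cost $L$. Draw a uniform vertex $w$
and, independently, a uniform sequence of distinct coordinates $z_1,\dots,z_n$. The
source $t_i$ is $w$ with coordinate $z_i$ flipped. Routing through $w$ gives
$\OPT\le n+L$.

By averaging, it suffices to consider pure strategies. The \emph{head} of a path to
$r$ is its shortest prefix of cost at least $L$. The head of player $i$ flips a set
$J_i(t_i)$ of at most $L$ coordinates. If the heads of $i\ne j$ share an edge, they
share a cube vertex. Since $t_i$ and $t_j$ differ in coordinate $z_i$, this forces
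$z_i\in J_i(t_i)\cup J_j(t_j)$. Each of $t_i$ and $t_j$, taken alone, is independent
of $z_i$, so this has probability at most $2/L$. Thus all heads are edge-disjoint
with probability at least $1-n^2/L$, and $K\ge(1-n^2/L)nL$. Let $L\to\infty$.
\qed\end{proof}

For vertex cover games, a lower bound of $n/2$ is given in Appendix~\ref{app:cover}.

\section{Bounding the Price of Stability via Strict Cost Shares}

\paragraph{High level idea.}
With correlated types, a sample from the prior may say nothing about the players who
are present. If they all told the truth, the board would display a sample of the
actual population, and they could build on a solution for it. Moreover, a lie can
save little when it is rarely delivered.

The difficulty is that a delivered truth may be costly. It may move the others away
from a player's elements, and the only general bound on the resulting increase in her
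cost is a factor $n$. We therefore let such a type speak less often, at exactly the
rate that she can afford. Strict cost shares handle the types who always speak. The
cost of every other type is proportional to what she pays on the occasions when she
is heard, and on those occasions her type is public.

\paragraph{Strict cost sharing schemes.}
We use the notion of \cite{GKPR}, in the form required in \cite{Syr}. Running time
plays no role.

\begin{definition}[$(\alpha,\beta)$-Strict Scheme]
Such a scheme assigns to each $X\subseteq T$ a set $\Al(X)$ serving all types in $X$,
and shares $\xi(X,x)\ge0$ for $x\in X$, such that:
\begin{itemize}
\item $c(\Al(X))\le\alpha\,\opt(X)$ and $\sum_{x\in X}\xi(X,x)\le\opt(X)$;
\item for each $x\notin X$ there is a set $\B(X,x)$ of cost at most
$\beta\,\xi(X\cup\{x\},x)$ such that $\Al(X)\cup\B(X,x)$ serves $x$.
\end{itemize}
For $x\in X$ we put $\B(X,x)=\emptyset$.
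\end{definition}

\begin{theorem}\label{thm:strict}
Consider a Bayesian network design game with an $(\alpha,\beta)$-strict scheme and an
arbitrary prior. For $0<\eps\le1$ and $p=\eps/(2+\eps)$, the $p$-board game has an
$\eps$-equilibrium in which every message is the sender's true type or silence, and
\[
K\le\Big[\Big(\alpha+2+\frac2\eps\Big)H(n)+\frac{2\beta}\eps\Big]\cdot\OPT.
\]
\end{theorem}
\begin{proof}
Given $(\kappa,\mu)$, define
\[
q_i(x)=p\cdot\min\Big\{1,\frac{V_i(x,\bot)}{V_i(x,x)}\Big\}.
\]
Let $\Gamma(\kappa,\mu)$ consist of the single rule under which type $x$ of player
$i$ has entry $x$ with probability $q_i(x)$, and entry $\bot$ otherwise. This rule
can be implemented because $q_i(x)\le p$, and it is continuous in $(\kappa,\mu)$. Fix
a pair given by Lemma~\ref{lem:fixed}.

\emph{Incentives.} Since $q_i(x)V_i(x,x)\le pV_i(x,\bot)$, we have
\begin{equation}\label{eq:U}
U_i(x)\le(1+p)V_i(x,\bot).
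\end{equation}
By Lemma~\ref{lem:values}, condition (i) holds and a deviation costs at least
$(1-p)V_i(x,\bot)$. As $(1+p)/(1-p)=1+\eps$, the pair is an $\eps$-equilibrium.

Call type $x$ of player $i$ \emph{eager} if $q_i(x)=p$, and \emph{reluctant}
otherwise. Split $K=K_{\rm eag}+K_{\rm rel}$ according to the type of the player who
pays.

\emph{Reluctant types.} For these, $q_i(x)V_i(x,x)=pV_i(x,\bot)$, so \eqref{eq:U}
gives
\[U_i(x)\le(1+1/p)\,q_i(x)V_i(x,x).\]
Let $P$ be the set of reluctant players with $b_i\ne\bot$. Multiply by $\Pr[t_i=x]$,
sum over all players and their reluctant types, and use Lemma~\ref{lem:values}:
\[K_{\rm rel}\le(1+1/p)\,\E\Big[\sum_{i\in P}C_i\Big].\]
Entries other than $\bot$ are truthful, so the board determines $P$ and the types of
its members. For each board and each plan in the support, apply
Lemma~\ref{lem:group} with $W_i=\{b_i\}$ for $i\in P$ and $W_i=\emptyset$ otherwise.
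Choose the actions inside an optimal solution for $\{b_i:i\in P\}$. Their potential
is at most $H(n)\opt(t)$, and hence
\begin{equation}\label{eq:rel}
K_{\rm rel}\le(1+1/p)H(n)\,\OPT.
\end{equation}

\emph{Eager types.} Let $R$ be the set of eager players and let
$D=\{b_i:i\in R,\ b_i\ne\bot\}$. The board determines $D$. Apply
Lemma~\ref{lem:group} with $W_i$ the set of eager types of $i$, and with actions
$a'_i(x)\subseteq\Al(D)\cup\B(D,x)$. Use $H(k)\le H(n)$ on elements of $\Al(D)$ and
$H(k)\le k$ elsewhere. Since $c(\Al(D))\le\alpha\,\opt(t)$, we get
\begin{equation}\label{eq:eag}
K_{\rm eag}\le\alpha H(n)\,\OPT+\E\Big[\sum_{i\in R}c(\B(D,t_i))\Big].
\end{equation}

To bound the last term, condition on $t$. Let $X=\{t_i:i\in R\}$, and let $k_x$ be
the number of players in $R$ with type $x$. The events $x\in D$, for $x\in X$, are
now independent, with probabilities $p_x=1-(1-p)^{k_x}$. In particular, $D\cup\{x\}$
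is independent of the event $x\in D$. Also $p_x\ge k_xp(1-p)^{k_x-1}$, which gives
$k_x(1-p_x)\le\frac{1-p}p\,p_x$. Therefore, conditionally on $t$,
\begin{align*}
\E\Big[\sum_{i\in R}c(\B(D,t_i))\Big]
&\le\beta\sum_{x\in X}k_x(1-p_x)\,\E[\xi(D\cup\{x\},x)]\\
&\le\beta\,\frac{1-p}p\sum_{x\in X}p_x\,\E[\xi(D\cup\{x\},x)]\\
&=\beta\,\frac{1-p}p\,\E\Big[\sum_{x\in D}\xi(D,x)\Big]
\le\beta\,\frac{1-p}p\,\opt(t).
\end{align*}
Average over $t$, combine with \eqref{eq:rel} and \eqref{eq:eag}, and substitute
$1/p=1+2/\eps$.
\qed\end{proof}

Steiner Tree has a $(1,2)$-strict scheme (see \cite{Syr}), and Steiner Forest has a
$(2,3)$-strict scheme \cite{FKLS}. Appendix~\ref{app:cover} recalls a
$(d+1,d+1)$-strict scheme for $d$-hypergraph cover, and a vertex cover game in which
every $\eps$-equilibrium has $K\ge\frac12H(n)\OPT$. We obtain:

\begin{corollary}
Let $0<\eps\le1$ and $p=\eps/(2+\eps)$. For every prior, the $p$-board game has an
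$\eps$-equilibrium within $O(\log(n)/\eps)$ of $\OPT$ in multicast, undirected
network design and vertex cover games, and within $O(d\log n+(d+\log n)/\eps)$ of
$\OPT$ in $d$-hypergraph cover games. For constant $\eps$, the worst-case ratio of
the best $\eps$-equilibrium in vertex cover games is $\Theta(\log n)$.
\end{corollary}

\section{Network Design Games without Strict Cost Shares}

\paragraph{High level idea.}
In general, a solution for a sample is of no use to the players outside it. We
therefore deliver every message, and let each type send her most profitable message
most of the time. With the remaining probability she tells the truth, so that an
$\Omega(\eps)$ fraction of her expected cost is incurred while she is truthful. It
then suffices to bound the cost of the truthful players.

The board does not reveal who these players are. However, for any set $G$ of entries,
the truthful players in $G$ could move to an optimal solution for all of $G$. The
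next lemma combines the resulting inequalities.

\begin{lemma}\label{lem:sqrt}
Let $R$ be a random subset of a set $N$ of size $m$, with $\Pr[i\in R]>0$ for all
$i\in N$. Let $f:2^N\to\mathbb R_{\ge0}$ be monotone. If $y\in\mathbb R_{\ge0}^N$
satisfies
\[\sum_{i\in G}y_i\le f(G)\,\E[H(|R\cap G|)]\qquad\text{for all }G\subseteq N,\]
then $\sum_{i\in N}y_i\le\sqrt{2m}\;\E[f(R)]$.
\end{lemma}
\begin{proof}
Assume $m\ge1$, and write $\|v\|_G=(\sum_{i\in G}v_i^2)^{1/2}$. Let $v\ge0$ be
supported in $G$. Put $G_u=\{i:v_i>u\}$, and let $v_{(1)}\ge v_{(2)}\ge\dots$ be the
entries of $v$ indexed by $R$. Integrating the hypothesis over the sets
$G_u\subseteq G$ gives
\begin{align}
\langle y,v\rangle&\le f(G)\,\E\int_0^\infty H(|R\cap G_u|)\,du\notag\\
&=f(G)\,\E\sum_k\frac{v_{(k)}}k\le\sqrt2\,f(G)\,\E\|v\|_R,\label{eq:layer}
\end{align}
by Cauchy--Schwarz and $\sum_k1/k^2\le2$.

Next, choose $w\in(0,\infty)^N$ to maximize $\sum_i\ln w_i-m\,\E\|w\|_R$. This smooth
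function is at most $\sum_i(\ln w_i-\Pr[i\in R]\,w_i)$. Its superlevel sets are
therefore compact, and a maximizer exists. The first-order conditions are
\begin{equation}\label{eq:foc}
\E\Big[\frac{\one[i\in R]\,w_i^2}{\|w\|_R}\Big]=\frac1m\qquad(i\in N).
\end{equation}
Here and below, the event $R=\emptyset$ contributes zero. Summing over $i$ gives
$\E\|w\|_R=1$.

For $G\subseteq N$, let $v^G_i=mw_i^2/\|w\|_G$ if $i\in G$, and $v^G_i=0$ otherwise.
By Cauchy--Schwarz and \eqref{eq:foc},
\[
\big(\E\|v^G\|_R\big)^2\le\E\|w\|_R\cdot\E\frac{\|v^G\|_R^2}{\|w\|_R}
=\sum_{i\in G}\frac{(v^G_i)^2}{mw_i^2}\le m.
\]
So \eqref{eq:layer} yields $\langle y,v^G\rangle\le\sqrt{2m}\,f(G)$ for every fixed
$G$. Now average over $G$ distributed as $R$. By \eqref{eq:foc}, the average of $v^G$
is the all-ones vector.
\qed\end{proof}

\begin{theorem}\label{thm:general}
For every Bayesian network design game, every prior and $0<\eps\le1$, the $1$-board
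game has an $\eps$-equilibrium with $K\le(1+1/\eps)\sqrt{2n}\cdot\OPT$.
\end{theorem}
\begin{proof}
Let $V_i^*(x)=\min_yV_i(x,y)$ and $q_i(x)=\eps V_i^*(x)/V_i(x,x)\le1$. Let
$\Gamma(\kappa,\mu)$ consist of the rules in which type $x$ of player $i$ sends $x$
with probability $q_i(x)$, and otherwise draws from some distribution on the
minimizers of $V_i(x,\cdot)$. This set is nonempty and convex, and $\Gamma$ has a
closed graph by continuity of $V$ and $q$. Fix a pair given by
Lemma~\ref{lem:fixed}. Then
\[
U_i(x)=q_i(x)V_i(x,x)+(1-q_i(x))V_i^*(x)\le(1+\eps)V_i^*(x),
\]
so the pair is an $\eps$-equilibrium by Lemma~\ref{lem:values}. Moreover,
$\eps V_i^*(x)=q_i(x)V_i(x,x)\le\kappa_i(x|x)V_i(x,x)$. With $R=\{i:t_i=b_i\}$, it
follows that
\begin{equation}\label{eq:honest}
K\le(1+1/\eps)\,\E\Big[\sum_{i\in R}C_i\Big].
\end{equation}

Fix a plan $s$ in the support of $\mu$ and a board $b$ of positive probability. Let
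$N=\{i:\Pr[i\in R\mid b]>0\}$. For $G\subseteq N$ and $i\in N$, put
\[f(G)=\opt(\{b_j:j\in G\}),\qquad y_i=\E[\one[i\in R]\,C_i(s(t,b))\mid b].\]
Apply Lemma~\ref{lem:group} with $W_i=\{b_i\}$ for $i\in G$ and $W_i=\emptyset$
otherwise, choosing actions inside a solution of cost $f(G)$. The group that moves is
$R\cap G$, so $\sum_{i\in G}y_i\le f(G)\,\E[H(|R\cap G|)\mid b]$. Since
$f(R)\le\opt(t)$, Lemma~\ref{lem:sqrt} gives
$\sum_{i\in N}y_i\le\sqrt{2n}\,\E[\opt(t)\mid b]$. Average over $s$ and $b$, and use
\eqref{eq:honest}.
\qed\end{proof}

\paragraph{A matching lower bound for every protocol.}
A \emph{communication protocol} is any finite, costless exchange of messages before
the simultaneous choice of actions. It may use several rounds, private channels,
randomness and a trusted mediator. We require only that its rules do not depend on
the true types, so that any type can communicate as any other would. A strategy
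profile is \emph{$\rho$-stable} if it satisfies condition (ii) of
Definition~\ref{def:eq} in the resulting game, with $\rho$ in place of $1+\eps$.

In the construction, a few players with large costs need to coordinate. Many players
with small costs would gain by posing as them, and too many must be accommodated.

\begin{theorem}\label{thm:lower}
For every $\rho\ge1$ and $n\ge16\rho$, there is a network design game on a directed
acyclic graph, with i.i.d.\ types, in which every $\rho$-stable profile of every
communication protocol has $K\ge\frac1{18}\sqrt{n/\rho}\cdot\OPT$.
\end{theorem}
\begin{proof}
Let $k=\lceil\sqrt{\rho n}\rceil\le n/4+1$ and $\delta=1/(3n)$. Take $n^2$
\emph{labels}. For each set $S$ of $k$ labels, create a directed path $P_S$. It
consists of an edge $e_S$ of cost $1$, then one edge $g_{S,x}$ of cost $\delta$ for
each $x\in S$, and then a free edge into a vertex $r$. These paths share only $r$.
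For each label $x$, add vertices $u_x,u'_x,r_x$. For each $S\ni x$, add free edges
from $u_x$ to the start of $P_S$, from $u'_x$ to the tail of $g_{S,x}$, and from the
head of $g_{S,x}$ to $r_x$.

Each player independently receives a uniform label $x$. Independently, she is
\emph{heavy} with probability $k/n$, and \emph{light} otherwise. A heavy player
connects $u_x$ to $r$, so she buys $P_S$ for some $S\ni x$. A light player connects
$u'_x$ to $r_x$, so her only costly edge is $g_{S,x}$ for some $S\ni x$. Any $h$
heavy players can be served by at most $1+h/k$ of the paths. Hence
\[\OPT\le2(1+k\delta)+n\delta\le3.\]

Fix a protocol and a $\rho$-stable profile. Let $z$ be the expected number of
distinct paths $P_S$ bought by heavy players, so that $K\ge z$. Let $\Lambda$ be the
expected total cost of the light players. We bound $\Lambda$ from both sides.

Conditional on player $i$ being heavy with label $x$, let $\theta_i(x)$ be her
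expected payment for the edge $e_S$ that she chooses. Let $\theta_i$ be its average
over $x$. Then $z=\frac kn\sum_i\theta_i$. A light player $i$ with label $x$ can
communicate as the heavy type would, find the set $S$ that this type would choose, and
buy $g_{S,x}$. Types are independent, so $S$ and the actions of the others have the
same joint distribution as if she were heavy. Every other user of $e_S$ also uses
$g_{S,x}$, so this deviation costs at most $\delta\theta_i(x)$. By $\rho$-stability,
\[
\Lambda\le\Big(1-\frac kn\Big)\rho\delta\sum_i\theta_i\le\frac{\rho\delta n}k\,z.
\]

On the other hand, a light player pays the full $\delta$ if no other player has her
label and it lies in no set chosen by a heavy player. In expectation there are $n-k$
light players, at most one player whose label is repeated, and at most $kz$ labels in
the chosen sets. Hence
\[\Lambda\ge\delta(n-k-1-kz).\]
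Together these give $z(k+\rho n/k)\ge n-k-1\ge n/2$. Since
$k+\rho n/k\le3\sqrt{\rho n}$, we conclude that
$K\ge z\ge\frac16\sqrt{n/\rho}\ge\frac1{18}\sqrt{n/\rho}\cdot\OPT$.
\qed\end{proof}

For every constant $0<\eps\le1$, the worst-case ratio of the best $(1+\eps)$-stable
profile under the best protocol is therefore $\Theta(\sqrt n)$, both for i.i.d.\ and
for arbitrary priors. One round of public messages and a public signal attain it.

\appendix

\section{Covering Games}\label{app:cover}

\paragraph{A strict scheme.}
The following primal-dual scheme is standard; see \cite{GPRS,GGLS}. Given a set $X$
of hyperedges of size $d$, raise all shares $\xi(X,x)$ from zero at unit rate. The
\emph{load} of a node is the sum of the shares of the hyperedges containing it. A
hyperedge stops when one of its nodes $v$ has load $c_v$. The final shares are dual
feasible, so they sum to at most $\opt(X)$. Let $\Al(X)$ consist of the nodes $v$
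with load at least $\frac d{d+1}c_v$. This set serves $X$, and it costs at most
$\frac{d+1}d\cdot d\cdot\opt(X)$.

For $x\notin X$, let $\tau=\xi(X\cup\{x\},x)$, and let $v$ be a node that stops $x$.
Until time $\tau$, the runs on $X$ and $X\cup\{x\}$ give the same shares to the
members of $X$. So $v$ has load at least $c_v-\tau$ in the run on $X$. Either
$v\in\Al(X)$ and no augmentation is needed, or $c_v<(d+1)\tau$ and we take
$\B(X,x)=\{v\}$. The scheme is $(d+1,d+1)$-strict.

\paragraph{A linear gap without talk.}
Take $n+1$ nodes of unit cost in a uniformly random order $w,z_1,\dots,z_n$, and let
$t_i=\{w,z_i\}$. Then $\OPT=1$. Given $t_i$, each of its nodes is equally likely to
be $z_i$. Without communication, player $i$ therefore buys $z_i$ with probability
$1/2$, and $K\ge n/2$.

\paragraph{A logarithmic gap with talk.}
The example of \cite{ADKTWR} can be written as a vertex cover game. Player $i$ has
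the known type $\{v_0,v_i\}$, where $v_0$ costs $2$ and $v_i$ costs $1/i$. If players
$i+1,\dots,n$ never use $v_0$, then it would cost player $i$ at least $2/i$, so by
condition (i) she never uses it either. By downward induction, every
$\eps$-equilibrium has $K=H(n)$, while $\OPT\le2$.

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[of Lemma~\ref{lem:values}]
Let $s$ be in the support of $\mu$, and consider a type $x$ of player $i$ and a board
$b$ that occur together with positive probability. Since
$C_i(a)=\Phi(a)-\Phi(a_{-i})$, changing only $s_i(x,b)$ changes $\Psi(\kappa,s)$ by
this probability times the change in her conditional expected cost. By minimality,
$s_i(x,b)$ is a best response given $(x,b,s)$. She also remembers the message that
she sent, but given $(x,b)$ it is independent of $t_{-i}$. This proves condition (i).

If $\kappa_i(y|x)>0$, it follows that $s_i(x,(y,b_{-i}))$ attains the minimum in the
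definition of $V_i(x,y)$ for every $b_{-i}$ that has positive probability given
$t_i=x$. The other terms vanish, so $\E[C_i\mid t_i=x,\,b_i=y]=V_i(x,y)$.

Finally, consider any deviation. Given $t_i=x$, her message and the event that it is
delivered are independent of $(t_{-i},b_{-i},s)$, and they affect the others only
through $b_i$. Conditional on sending $y$, she therefore pays at least $V_i(x,y)$ in
expectation if it is delivered, and at least $V_i(x,\bot)$ if it is not.
\qed\end{proof}

\end{document}
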